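# The Price of a Clock in Minimum-Attention Covariance Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback gain that never changes needs no clock, but it may have to be much larger than a gain that is allowed to vary. We quantify this for fully actuated linear Gauss-Markov dynamics. Among all covariance transfers achievable with spatial attention $s$, we seek the worst-case attention required when the gain may switch only $m$ times. The answer depends on the rank of the noise. Without noise, a constant gain is asymptotically as good as any other, for both small and large $s$. With nonsingular noise and large $s$, a constant gain needs attention of order $s^2$, one switch needs $s\log s$, two switches need $s\log\log s$, and so on, up to constants that depend on the dimension and on the condition number of the noise. With nonzero singular noise, no function of $s$ bounds the cost of a constant gain.

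## I. INTRODUCTION

A controller consults two sources of information: a sensor and a clock. Brockett [1] proposed to charge for both, by penalizing the derivatives of the control law in space and in time, and he called the resulting cost *attention*. Much of the later literature measures the second charge by how often the control is updated [2]–[4].

Sabbagh, Eldesoukey, Abdelgalil and Georgiou [5] developed Brockett's proposal for the process
$$dX_t=A_tX_t\,dt+B\,dW_t,$$
whose covariance $\Sigma_t$ is to be steered between given endpoints by the gain $A_t\in\mathbb R^{n\times n}$. Their functional is
$$J_\alpha=\alpha\int_0^T\|A_t\|_F^2\,dt+(1-\alpha)\int_0^T\operatorname{tr}(\dot A_t\Sigma_t\dot A_t^\top)\,dt. \tag{1}$$
Its two terms are the *spatial* and the *temporal* attention. At $\alpha=1$ the gain varies freely. As $\alpha\downarrow0$, minimizers converge along a subsequence to a constant gain of least norm, provided that some constant gain is feasible. The two extremes are treated separately in [5], and their costs are not compared.

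We ask how much spatial attention must be paid for giving up the clock, and how much is recovered by consulting it a few times.

Some special cases are known when $B=0$. The spatial problem is then a geodesic problem for an invariant metric on $GL(n)$ [6], which Ning [7] used for covariance interpolation. If one endpoint is the identity, a constant gain is optimal, by the work of Neff and coauthors on logarithmic strain [8], [9]. A small time-varying gain can be replaced by the Magnus logarithm of its transition matrix [10]. A related problem with symmetric gains and a shear cost is studied in [11]. To our knowledge, no comparison covering arbitrary endpoints is available, with or without noise.

The familiar constant gains do not provide one. To take $\operatorname{diag}(1,\delta)$ to $\operatorname{diag}(\delta,1)$ in unit time without noise, both the Fisher–Rao generator of [5] and the logarithm of the optimal transport map cost $\frac12\log^2\delta$. A rotation costs $\pi^2/2$ for every $\delta$.

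Let $T=1$ and $Q=BB^\top$. Let $\omega_m(s)$ be the worst-case attention needed with at most $m$ switches, over all transfers achievable with spatial attention $s$. Put
$$\ell_0(s)=1+s,\qquad \ell_{m+1}(s)=1+\log\ell_m(s).$$
Our results are as follows, with $C$ an absolute constant.

- *Nonsingular noise.* If $Q\succ0$ has condition number $\kappa$, then for all $m\ge0$ and $s>0$,
$$\tfrac1{32}\,s\,\ell_m(s)\le\omega_m(s)\le C\kappa^3n\log^2(2n)\,s\,\ell_m(s).$$
We also compute $\lim_{s\downarrow0}\omega_m(s)/s$ exactly.
- *No noise.* If $Q=0$, then $\sqrt{\omega_0(s)}\le\sqrt s+C\sqrt n\log(2n+s)$. For $n\ge2$ and large $s$, the last term is sharp up to the value of $C$. With one switch, $\omega_1(s)\le5s$ in every dimension.
- *Degenerate noise.* If $0<\operatorname{rank}Q<n$, then $\omega_0(s)=\infty$ for every $s>0$, although each transfer admits a constant gain.

The upper bounds require no assumption on the conditioning of the endpoints. The main device is to use gains that are symmetric in a slightly perturbed inner product. The perturbation comes from the smoothed analysis of Gaussian elimination by Sankar, Spielman and Teng [12].

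*Organization of this article:* Sections II and III fix the notation and the problem. Section IV constructs constant gains and treats nonsingular noise. Sections V and VI treat zero and degenerate noise. An example and concluding remarks follow in Sections VII and VIII.

## II. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors. Inner products and $L^2$ norms of matrices refer to $\|\cdot\|_F$. The letter $C$ denotes absolute constants that may change from line to line.

Eigenvalues of symmetric matrices are ordered as $\lambda_1\ge\dots\ge\lambda_n$. For $P_0,P_1\succ0$, define $h(P_0,P_1)\in\mathbb R^n$ by
$$h_i(P_0,P_1)=\tfrac12\log\frac{\lambda_i(P_1)}{\lambda_i(P_0)},$$
and let $h^\downarrow$ be its decreasing rearrangement.

The equation $MP_0M=P_1$ has a unique solution $M=M(P_0,P_1)\succ0$. For $E\succ0$ and $c>0$,
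$$EP_0E\preceq c^2P_1\ \Longrightarrow\ E\preceq cM(P_0,P_1), \tag{2}$$
and likewise with both inequalities reversed. This follows by applying the operator monotone square root to $(P_0^{1/2}EP_0^{1/2})^2$.

We use three published facts.

**(F1)** [12, Thm. 3.3] If $F$ is a fixed real $j\times j$ matrix and $G$ has independent standard normal entries, then $\mathbb P\{\|(F+\sigma G)^{-1}\|\ge x\}\le2.35\sqrt j/(\sigma x)$.

**(F2)** [13] If the eigenvalues of an $N\times N$ matrix $Y$ have real parts at most $a$, then $\|e^Y\|\le C_N(1+\|Y\|)^{N-1}e^a$, where $C_N$ depends only on $N$.

**(F3)** (Wielandt's inequality [14]) If $Q\succ0$ has condition number $\kappa$ and $x^\top Qy=0$, then $|x^\top y|\le\frac{\kappa-1}{\kappa+1}|x||y|$. For $n\ge2$, equality holds for some nonzero $x,y$.

## III. PROBLEM FORMULATION

After rescaling time, we may take $T=1$. A gain $A\in L^2([0,1];\mathbb R^{n\times n})$ drives the covariance according to
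$$\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top+Q. \tag{3}$$
If $\Phi(t,u)$ is its transition matrix and $\Phi_t=\Phi(t,0)$, then
$$\Sigma_1=\Phi_1\Sigma_0\Phi_1^\top+\int_0^1\Phi(1,t)Q\,\Phi(1,t)^\top dt. \tag{4}$$

From now on, *attention* means $J(A)=\int_0^1\|A_t\|_F^2\,dt$. For $\Sigma_0,\Sigma_1\succ0$, let $J^\star$ be its minimum over the gains that steer $\Sigma_0$ to $\Sigma_1$; this minimum is attained [5]. Let $K_m$ be the infimum over those gains that are piecewise constant with at most $m$ switches, at freely chosen times. Thus $J^\star$ and $K_0$ are the values of Problems 2 and 3 of [5].

**Problem 1.** Given $Q\succeq0$ and $m\ge0$, determine the growth of
$$\omega_m(s)=\sup\{K_m:\ \Sigma_0,\Sigma_1\succ0,\ J^\star\le s\},\qquad s>0.$$

Multiplying $Q$ by a positive scalar does not change $\omega_m$. Also,
$$\omega_m(s)\ge s. \tag{5}$$
To see this, apply the gain $-\sqrt{s/n}\,I$ to $\Sigma_0=\lambda I$. Then $\frac12\log\det(\Sigma_0\Sigma_1^{-1})\to\sqrt{ns}$ as $\lambda\to\infty$. Since $\frac d{dt}\log\det\Sigma_t\ge2\operatorname{tr}A_t$, this quantity is at most $\sqrt{nJ(A)}$ for every gain with the same endpoints.

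## IV. MAIN RESULTS

We first record what bounded attention implies about the endpoint spectra. We then construct constant gains whose size depends on these spectra alone. Finally, we solve Problem 1 for $Q\succ0$.

### A. Spectral bounds

Along (3), the ordered eigenvalues of $\Sigma_t$ are absolutely continuous. By first-order perturbation theory, for almost every $t$ there is an orthonormal eigenbasis $(v_i)$ with
$$\dot\lambda_i=2\lambda_i\,v_i^\top A_tv_i+v_i^\top Qv_i. \tag{6}$$
In particular, if $Q\succeq I$, then $p_t=1/\lambda_n(\Sigma_t)$ satisfies
$$\dot p\le2\|A_t\|\,p-p^2. \tag{7}$$

**Lemma 1.** *Suppose that $A$ steers $\Sigma_0$ to $\Sigma_1$ and $J(A)\le s$.*

*(i) If $Q=0$, then $|h(\Sigma_0,\Sigma_1)|\le\int_0^1\|\frac12(A_t+A_t^\top)\|_F\,dt\le\sqrt s$.*

*(ii) If $Q=I$, then $|h(\Sigma_0+I,\Sigma_1+I)|_\infty\le\sqrt s+\frac12$ and $\Sigma_1\succeq I/(2+2s)$.*

*Proof.* The bounds on $h$ follow by integrating (6). By (7), $\dot p\le2\|A_t\|^2-p^2/2$. Hence $z_t=p_t-2\int_0^t\|A_u\|^2du$ is decreasing, and $\dot z\le-z^2/2$ while $z>0$. Thus $z_1\le2$. ∎

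### B. Constant gains

**Lemma 2.** *For any $Q\succeq0$, $\Sigma_0,\Sigma_1\succ0$ and $\tau>0$, some constant symmetric gain steers $\Sigma_0$ to $\Sigma_1$ in time $\tau$.*

*Proof.* For symmetric $S$, put
$$F(S)=e^{\tau S}\Sigma_0e^{\tau S}+\int_0^\tau e^{tS}Qe^{tS}dt-\Sigma_1,\qquad w(x)=\int_0^\tau e^{2tx}dt.$$
In an orthonormal eigenbasis of $S$, with eigenvalues $x_i$,
$$\langle F(S),S\rangle=\sum_ix_i\big(e^{2\tau x_i}(\Sigma_0)_{ii}+w(x_i)Q_{ii}-(\Sigma_1)_{ii}\big).$$
Each summand is bounded below and tends to $+\infty$ as $|x_i|\to\infty$, uniformly in the basis. So $\langle F(S),S\rangle>0$ on a large sphere, and Brouwer's theorem gives a zero of $F$. ∎

The example in the Introduction shows that a symmetric gain can be far too large. The next lemma removes this defect by a small change of coordinates.

**Lemma 3.** *Let $P_0,P_1\succ0$ and $0<\eta\le1/10$. There is a matrix $V$ with $\|V-I\|_F\le\eta$ such that $M=M(VP_0V^\top,VP_1V^\top)$ satisfies*
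$$|\log\lambda_i(M)-h_i^\downarrow(P_0,P_1)|\le C\log(n/\eta),\qquad i=1,\dots,n.$$

*Proof.* Choose orthonormal coordinates in which $P_0=D_0$ and $P_1=RD_1R^\top$. Here $R$ is orthogonal, and $D_0,D_1$ are diagonal with nonincreasing entries.

*Step 1: A nearby matrix with bounded triangular factors.* Let $F=R+\sigma G$, where $G$ is standard Gaussian and $\sigma=\eta/(4n)$. By Markov's inequality, $\|F-R\|_F\le\eta/2$ with probability at least $3/4$. By (F1) and a union bound, all leading principal submatrices of $F$ have inverses of norm at most $x=5n^{3/2}/\sigma$ with probability at least $1/2$. Fix $F$ with both properties.

Elimination without pivoting gives $F=L_0U$, with $L_0$ unit lower triangular and $U$ upper triangular. Every Schur complement has norm at most $2+4x$. Every reciprocal pivot is an entry of the inverse of a leading submatrix, so it has modulus at most $x$. Hence $L_0$, $U$, $L_0^{-1}=UF^{-1}$ and $U^{-1}=F^{-1}L_0$ have Frobenius norms at most $(n/\eta)^C$.

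*Step 2: Making the perturbation triangular.* Write $FR^\top=I+E$, so that $\|E\|_F\le\eta/2$. Split a matrix $Z$ as $Z_-+Z_+$, with $Z_-$ strictly lower triangular and $Z_+$ upper triangular. The map $Z\mapsto E-Z_-Z_+$ preserves the ball $\|Z\|_F\le\eta$, so it has a fixed point there. At this point, $I+E=(I+Z_-)(I+Z_+)$.

Set $V=I+Z_+$ and $L=(I+Z_-)^{-1}L_0$. Then $VR=LU$. The matrices $L^{\pm1}$, $U^{\pm1}$ and $(L^\top V)^{\pm1}$ have Frobenius norms at most some $\beta\le(n/\eta)^C$.

*Step 3: Comparison.* Let $Y$ be invertible and upper triangular, and let $D\in\{D_0,D_1\}$. The entries of $D^{-1/2}YD^{1/2}$ are no larger in modulus than those of $Y$. The same holds for $Y^{-1}$, and therefore
$$\|Y^{-1}\|_F^{-2}D\preceq YDY^\top\preceq\|Y\|_F^2D.$$
The matrix $N=L^{-1}ML^{-\top}\succ0$ satisfies
$$N(L^\top V)D_0(L^\top V)^\top N=UD_1U^\top.$$
Both $L^\top V$ and $U$ are upper triangular, so $\beta^{-4}D_1\preceq ND_0N\preceq\beta^4D_1$. By (2), $N$ lies between $\beta^{-2}$ and $\beta^2$ times $\operatorname{diag}(e^{h_i})$. By the min-max principle, the eigenvalues of $M=LNL^\top$ are within a factor $\beta^4$ of the numbers $e^{h_i^\downarrow}$. ∎

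**Proposition 1.** *Let $Q=I$, $\tau\in[\frac12,1]$, $\Sigma_0\succ0$ and $\Sigma_1\succeq\epsilon I$, with $0<\epsilon\le1$. Some constant gain $A$ steers $\Sigma_0$ to $\Sigma_1$ in time $\tau$ and satisfies*
$$\|A\|\le C\big(|h(\Sigma_0+I,\Sigma_1+I)|_\infty+\epsilon^{-1}+\log2n\big).$$

*Proof.* Apply Lemma 3 to $P_j=\Sigma_j+I$ with $\eta=1/10$. Then
$$\mu:=\|\log M\|\le|h(P_0,P_1)|_\infty+C\log2n.$$
Let a prime denote congruence by $V$. Thus $P_j'=\Sigma_j'+Q'$ and $\frac12I\preceq Q'\preceq2I$.

Lemma 2 gives a symmetric gain $S$ for the primed data, and $A=V^{-1}SV$ steers the original data. With $E=e^{\tau S}$ and $W=\int_0^\tau e^{tS}Q'e^{tS}dt$,
$$E\Sigma_0'E+W=\Sigma_1',\qquad\tfrac12w(S)\preceq W\preceq2w(S). \tag{8}$$
It remains to bound the spectrum of $S$.

*Upper bound.* Let $b=\max\{1,\lambda_1(S)\}$. For $x\le b$,
$$e^{-2\tau x}w(x)=\int_0^\tau e^{-2tx}dt\ge\frac1{4b}.$$
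Hence $W\succeq EQ'E/(16b)$, and (8) gives $EP_0'E\preceq16bP_1'$. By (2), $\tau\lambda_1(S)\le\mu+\log(4\sqrt b)$. Therefore $b\le C(1+\mu)$.

*Lower bound.* Let $x_0=4/\epsilon$. Treating $x\le-x_0$ and $x>-x_0$ separately gives
$$w(x)\le\frac1{2x_0}+e^{2x_0}e^{2\tau x}.$$
Hence $W\preceq\frac\epsilon2Q'+4e^{2x_0}EQ'E$. Since $\Sigma_1'\succeq\epsilon Q'$, (8) gives
$$4e^{2x_0}EP_0'E\succeq\tfrac12\Sigma_1'\succeq\tfrac\epsilon4P_1'.$$
By (2), $\tau\lambda_n(S)\ge-\mu-x_0+\log(\sqrt\epsilon/4)$. ∎

### C. Transfers of small attention

**Theorem 1.** *Let $Q\succ0$ have condition number $\kappa$. For every $m\ge0$,*
$$\lim_{s\downarrow0}\frac{\omega_m(s)}s=\gamma_m:=\left(1-\frac1{(m+1)^2}\,\frac{(\kappa+1)^2}{(\kappa+1)^2+12\kappa}\right)^{-1}.$$
*Moreover, $\sqrt{\omega_m(s)}\le\sqrt{\gamma_ms}+C_\kappa s$ for $s\le s_\kappa$, where $C_\kappa,s_\kappa>0$ depend only on $\kappa$.*

*Proof.* *Step 1: The linearized problem.* Put $\Gamma_t=\Sigma_0+tQ$. The derivative of the endpoint map at the zero gain is
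$$\mathcal TA=\int_0^1(A_t\Gamma_t+\Gamma_tA_t^\top)\,dt.$$
For symmetric $\Lambda$ we have $\langle\Lambda,\mathcal TA\rangle=2\langle\Lambda\Gamma,A\rangle_{L^2}$.

Given a partition with lengths $\tau_0,\dots,\tau_m$, let $\bar\Gamma$ be the average of $\Gamma$ on each piece. Then
$$\begin{aligned}\|\Lambda\Gamma\|_{L^2}^2&=\|\Lambda\Gamma_{1/2}\|_F^2+\tfrac1{12}\|\Lambda Q\|_F^2,\\ \|\Lambda\bar\Gamma\|_{L^2}^2&=\|\Lambda\Gamma\|_{L^2}^2-\tfrac1{12}\|\Lambda Q\|_F^2\textstyle\sum_j\tau_j^3.\end{aligned} \tag{9}$$
The uniform partition maximizes the second quantity.

For fixed $\Sigma_0$, the largest value of $\|\Lambda Q\|_F/\|\Lambda\Gamma_{1/2}\|_F$ is $\|\Gamma_{1/2}^{-1}Q\|$, attained at some $\Lambda=vv^\top$. As $\Sigma_0$ varies, $\Gamma_{1/2}^{-1}Q$ ranges over the matrices $2Q^{-1/2}YQ^{1/2}$ with $0\prec Y\prec I$. By convexity, the supremum of their norms equals the maximum over orthogonal projections $Y$.

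For such $Y$, the matrix $Q^{-1/2}YQ^{1/2}$ is a projection whose range and kernel are $Q$-orthogonal. The norm of a nontrivial projection is the reciprocal sine of the least angle between its range and kernel. By (F3), the supremum is $(\kappa+1)/\sqrt\kappa$; this also holds for $n=1$. So (9) gives, for the uniform partition,
$$\sup_{\Sigma_0,\Lambda}\ \|\Lambda\Gamma\|_{L^2}^2\big/\|\Lambda\bar\Gamma\|_{L^2}^2=\gamma_m. \tag{10}$$

*Step 2: Estimates uniform in $\Sigma_0$.* Put $P=\Sigma_0+Q$. For small $A\in L^2$, define
$$D=\int_0^1(\Phi_t^{-1}Q\Phi_t^{-\top}-Q)\,dt,\qquad\Psi(A)=\Phi_1(I+DP^{-1})^{1/2},$$
where the square root is given by the binomial series. Since $(I+DP^{-1})^{1/2}P$ is symmetric, (4) reads $\Sigma_1=\Psi(A)P\Psi(A)^\top$.

We have $\|Q\|\|P^{-1}\|\le\kappa$. The Peano–Baker and binomial series therefore show that $\Psi$ has bounded first and second derivatives on a ball about $0$ in $L^2$. The radius and the bounds depend only on $\kappa$.

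On constant gains,
$$\Psi'(0)A=A-\tfrac14(AQ+QA^\top)P^{-1}.$$
In the norm $\|Q^{-1/2}AQ^{1/2}\|_F$, this operator is within $1/2$ of the identity, because $Q^{1/2}P^{-1}Q^{1/2}\preceq I$. Its inverse is thus also bounded in terms of $\kappa$.

*Step 3: Upper bound.* Let $J(A)\le s$, and use the uniform partition. The map $\Lambda\mapsto\mathcal T(\Lambda\bar\Gamma)$ is positive definite. Hence some gain $H=\Lambda\bar\Gamma$ satisfies $\mathcal TH=\mathcal TA$. By (10),
$$\|H\|_{L^2}^2=\langle\Lambda\Gamma,H\rangle_{L^2}=\langle\Lambda\Gamma,A\rangle_{L^2}\le\sqrt{\gamma_ms}\,\|H\|_{L^2}.$$

The matrix $Z=\Psi'(0)(H-A)$ satisfies $ZP+PZ^\top=\mathcal T(H-A)=0$, so $e^ZPe^{Z^\top}=P$. Also $\Psi(A)e^Z=\Psi(H)+O(s)$. By Step 2 and the inverse function theorem, there is a constant matrix $E=O(s)$ with $\Psi(H+E)=\Psi(A)e^Z$.

The gain $H+E$ has at most $m$ switches and the same endpoints as $A$. All implied constants depend only on $\kappa$, which proves the upper bound.

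*Step 4: Lower bound.* Fix $\Sigma_0$ and $\Lambda$ with $\|\Lambda\Gamma\|_{L^2}=1$. Take as target the covariance reached by the gain $\sqrt s\,\Lambda\Gamma$. Every gain $H$ of norm $O(\sqrt s)$ that reaches this target satisfies
$$\langle\Lambda\Gamma,H\rangle_{L^2}=\sqrt s+O(s).$$
If $H$ has at most $m$ switches, (9) bounds the left side by $\|\Lambda\bar\Gamma\|_{L^2}\|H\|_{L^2}$, with $\bar\Gamma$ taken on the uniform partition. Thus $\liminf_{s\downarrow0}\omega_m(s)/s\ge\|\Lambda\bar\Gamma\|_{L^2}^{-2}$. Now apply (10). ∎

**Remark 1.** The constant $\gamma_0=1+(\kappa+1)^2/(12\kappa)$ equals $4/3$ for isotropic noise and is unbounded in $\kappa$. In contrast, $\gamma_1<4/3$ for every $\kappa$.

### D. The iterated-logarithm law

**Theorem 2.** *Let $Q\succ0$ have condition number $\kappa$. For all $m\ge0$ and $s>0$,*
$$\tfrac1{32}\,s\,\ell_m(s)\le\omega_m(s)\le C\kappa^3n\log^2(2n)\,s\,\ell_m(s).$$

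*Proof.* Write $\ell_j=\ell_j(s)$.

*Step 1: Upper bound without switches.* The change of variables $x\mapsto Q^{-1/2}x$ and its inverse each multiply attention by at most $\kappa$. By induction, $\ell_m(\kappa s)\le\kappa\ell_m(s)$. It thus suffices to prove the upper bound for $Q=I$.

Theorem 1 gives $\omega_0(s)\le Cs$ for $s$ below an absolute constant. Lemma 1 and Proposition 1 give, for all $s$,
$$\omega_0(s)\le Cn\big((1+s)^2+\log^22n\big).$$
This proves the upper bound for $m=0$. Since $\omega_m\le\omega_0$, it also proves it for all $m$ when $s$ is below any fixed absolute constant.

*Step 2: Upper bound with switches.* Let $m\ge1$, let $s$ be large, and suppose that $J^\star\le s$. We may assume $\ell_m\ge3$. Otherwise we use only $m'$ switches, where $m'\ge1$ is the last index with $\ell_{m'}\ge3$, and note that $\ell_{m'}<e^2$. It follows that $\ell_{j-1}=e^{\ell_j-1}\ge2\ell_j$ for $1\le j\le m$. Define
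$$\epsilon_0=s^{-1/2},\qquad\epsilon_j=\frac{(\ell_j/\ell_m)^2}{2+2s},\qquad\tau_j=\epsilon_j\ell_j\qquad(1\le j\le m).$$
For large $s$,
$$1\le\frac{\epsilon_{j-1}}{\epsilon_j}\le\ell_{j-1}^2,\qquad\sum_{j=1}^m\tau_j\le\frac{\ell_1^3}{1+s}\le\frac12.$$

Let $\Sigma^{(j)}$ be obtained from $\Sigma_1$ by raising every eigenvalue below $\epsilon_j$ to $\epsilon_j$. By Lemma 1, $\Sigma^{(m)}=\Sigma_1$. By Lemma 1 and Proposition 1, a constant gain takes $\Sigma_0$ to $\Sigma^{(0)}$ in time $1-\sum_j\tau_j$, at cost at most $Cn(s+\log^22n)$.

To pass from $\Sigma^{(j-1)}$ to $\Sigma^{(j)}$ in time $\tau_j$, we use a constant gain that is diagonal in an eigenbasis of $\Sigma_1$. Each variance must move from some $\sigma'$ to some $\sigma$, where $\epsilon_j\le\sigma\le\sigma'\le\ell_{j-1}^2\sigma$. The scalar gain $0$ ends above $\sigma$. The gain $-1/\epsilon_j$ ends at a value at most
$$e^{-2\ell_j}\sigma'+\epsilon_j/2\le(e^{-2}+\tfrac12)\sigma<\sigma.$$
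Some intermediate gain therefore reaches $\sigma$ exactly. The total cost of these $m$ stages is at most
$$\sum_{j=1}^m\frac{n\tau_j}{\epsilon_j^2}=2n(1+s)\sum_{j=1}^m\frac{\ell_m^2}{\ell_j}\le4n(1+s)\ell_m.$$

*Step 3: A transfer that needs switches.* For $s<1$, the lower bound follows from (5). Let $s\ge1$. Normalize $Q$ to be diagonal, with $Q\succeq I$ and $Qe_1=e_1$. Take
$$\Sigma_0=(1+1/s)I,\qquad A_t=-\frac{e_1e_1^\top}{1+1/s-t}.$$
The first variance is $1+1/s-t$. Hence $J(A)\le s$ and $\lambda_n(\Sigma_1)=1/s$.

Consider any gain with the same endpoints, at most $m$ switches, and attention $K$. Take a piece of length $\tau$ on which the gain has operator norm $x$. Let $p^-$ and $p^+$ be the values of $p$ at its start and end. From (7),
$$p^+\le2x+1/\tau,\qquad p^+\le\max\{p^-,2x\},\qquad\log(p^+/p^-)\le2x\tau. \tag{11}$$
The last two inequalities imply
$$p^+\log(p^+/p^-)\le4x^2\tau\le4K. \tag{12}$$

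*Step 4: Iteration.* Put $z_0=\max\{1,4K/s\}$ and $z_{i+1}=z_ie^{z_i}$. The quantity $\zeta_t=z_0s/p_t$ equals $z_0$ at $t=1$. By (12), it satisfies $\zeta^-\le\zeta^+e^{\zeta^+}$ across each piece. Hence $\zeta\le z_m$ at the end of every piece.

The longest piece has $\tau\ge1/(m+1)$. At its end, (11) gives
$$p\le2\sqrt{(m+1)K}+m+1\le2(m+1)\sqrt{z_0s}.$$
Consequently,
$$\sqrt{z_0s}\le2(m+1)z_m. \tag{13}$$

If $m=0$, then (13) gives $\ell_0\le5z_0$. If $m\ge1$, then $z_m\ge m+1$, so (13) gives $\ell_0\le5z_m^4$. Taking logarithms yields $\ell_1\le8z_{m-1}$. Since $1+\log(8ze^z)\le8z$ for $z\ge1$, induction gives $\ell_m\le8z_0$.

In both cases $s\ell_m\le\max\{8s,32K\}$. Together with (5), this proves the lower bound. ∎

**Remark 2.** The constants in Theorem 2 do not depend on $m$. Thus, for fixed $Q\succ0$ and $s\to\infty$, the ratio $\omega_m(s)/s$ stays bounded precisely when $m\ge\log^*s-O(1)$. Here $\log^*s$ is the number of logarithms needed to bring $s$ below $1$.

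## V. ZERO NOISE

When $Q=0$, computing $K_0$ is the logarithmic Procrustes problem of [5]. Its square root is determined by the endpoint spectra up to a logarithmic error.

**Theorem 3.** *Let $Q=0$.*

*(i) For all $\Sigma_0,\Sigma_1\succ0$, with $h=h(\Sigma_0,\Sigma_1)$,*
$$|h|\le\sqrt{J^\star}\le\sqrt{K_0}\le|h|+C\sqrt n\log(2n+|h|).$$

*(ii) For all $s>0$, $\omega_0(s)\le Cn\log^2(2n)\,s$. Also, $\omega_0(s)/s\to1$ as $s\downarrow0$ and as $s\to\infty$.*

*(iii) If $n\ge2$, then*
$$\liminf_{s\to\infty}\frac{\sqrt{\omega_0(s)}-\sqrt s}{\sqrt n\,\log s}\ge\frac1{20}.$$

*(iv) For all $s>0$, $\omega_1(s)\le5s$.*

*Proof.* (i) The first inequality is Lemma 1. For the last, apply Lemma 3 to $\Sigma_0,\Sigma_1$ with $\eta=1/(10+|h|)$. The gain $A=V^{-1}(\log M)V$ is feasible, and
$$\|A\|_F\le\frac{1+\eta}{1-\eta}\big(|h|+C\sqrt n\log(n/\eta)\big).$$

(ii) If $J(A)\le s\le1/4$, then $\|\Phi_1-I\|_F\le e^{\sqrt s}-1<1$. The constant gain $\log\Phi_1$ has the same endpoints, and its Frobenius norm is at most $-\log(2-e^{\sqrt s})=\sqrt s+O(s)$. For $s\ge1/4$, use (i). The limits then follow from (5).

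(iii) In this part, $n$ is fixed and implied constants may depend on it.

*Step 1: A limiting transfer.* For large $r$, put $r_j=(1+j/n)r$ for $1\le j\le\lfloor n/2\rfloor$. Define
$$R=\bigoplus_j\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad H=\bigoplus_j\begin{pmatrix}r_j&0\\0&-r_j\end{pmatrix}.$$
If $n$ is odd, append the scalar block $1$ to $R$ and $0$ to $H$. Let $b_1>\dots>b_n$ be the eigenvalues of $H$.

Take $\Sigma_0=\operatorname{diag}(1,\delta,\dots,\delta^{n-1})$ and $\Sigma_1=Re^H\Sigma_0e^HR^\top$. Stretching and then rotating, at constant Frobenius speed, shows that $J^\star\le s$, where
$$\sqrt s=|b|+\tfrac\pi2\sqrt n.$$

Let $A_\delta$ be an optimal constant gain. By (i),
$$\|A_\delta\|_F\le\sqrt{\omega_0(s)}\le|b|+O(\log r).$$
So $A_\delta\to A$ along some sequence $\delta\downarrow0$. Feasibility means that
$$e^{-H}R^\top e^{A_\delta}=\Sigma_0^{1/2}O_\delta\Sigma_0^{-1/2}$$
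for an orthogonal matrix $O_\delta$. The $(i,j)$ entry of the right side is $\delta^{(i-j)/2}(O_\delta)_{ij}$, and it stays bounded. Every limit point of $O_\delta$ is therefore lower triangular, hence diagonal. It follows that $e^A=Re^HU$, where $U$ is upper triangular with diagonal entries $\pm1$.

*Step 2: The limiting gain is block triangular.* Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of $A$. The $j$th exterior power of $e^A$ has the same norm as that of $e^HU$. This norm is at least the spectral radius of the latter, namely $e^{b_1+\dots+b_j}$. Applying (F2) on the exterior power gives
$$\sum_{i\le j}(a_i-b_i)\ge-O(\log r).$$
For $j=n$ the sum is zero. Summation by parts then yields $\langle a-b,b\rangle\ge-O(r\log r)$. Since $|a|\le\|A\|_F\le|b|+O(\log r)$,
$$|a-b|^2=|a|^2-|b|^2-2\langle a-b,b\rangle=O(r\log r).$$

The $b_i$ are separated by at least $r/n$. So for large $r$, the eigenvalues of $A$ have distinct real parts and are therefore real. Then $e^A$ has simple spectrum, and $A$ is a polynomial in $e^A$. Hence $A$ is block upper triangular.

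*Step 3: The cost of a block.* Each $2\times2$ diagonal block $A_j$ has $\det e^{A_j}>0$, so
$$e^{A_j}=\pm\begin{pmatrix}0&-e^{-r_j}\\e^{r_j}&*\end{pmatrix}.$$
The eigenvalues of $A_j$ are $\pm\mu$ for some $\mu>0$, and $e^{A_j}=(\cosh\mu)I+\frac{\sinh\mu}\mu A_j$. Comparing skew-symmetric parts gives
$$\|A_j\|_F^2=2\mu^2+\left(\frac{2\mu\cosh r_j}{\sinh\mu}\right)^2.$$
There are three cases.

- If $\mu\le r_j$, the second term is at least $4r_j^2$.
- If $r_j<\mu\le r_j+\frac14\log r$, the sum is at least $2r_j^2+4r_j^2/\sqrt r$.
- If $\mu>r_j+\frac14\log r$, the first term is at least $2r_j^2+r_j\log r$.

For large $r$, each case gives $\|A_j\|_F^2\ge2r_j^2+r\log r$. Summing over the blocks,
$$\|A\|_F^2\ge|b|^2+\tfrac13nr\log r.$$
Since $|b|\le\frac32\sqrt n\,r$, we obtain $\sqrt{\omega_0(s)}\ge|b|+\frac1{10}\sqrt n\log r$ for large $r$. Every large $s$ arises in this way, and $\log s\sim2\log r$.

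(iv) Let $J(A)\le s$, and let $A^+$ and $A^-$ be the symmetric and skew-symmetric parts of $A$. Take the polar decomposition $\Phi_t=R_tP_t$. Lemma 1, applied with initial covariance $I$, gives $\|\log P_1\|_F\le\int_0^1\|A_t^+\|_F\,dt$.

Next, $R^\top AR=R^\top\dot R+\dot PP^{-1}$. In an eigenbasis of $P$, each entry of the skew-symmetric part of $\dot PP^{-1}$ is at most the corresponding entry of its symmetric part in modulus. Hence $\|\dot R\|_F\le\|A^-\|_F+\|A^+\|_F$.

Taking a shortest geodesic in $SO(n)$, we get $R_1=e^\Omega$ with $\Omega$ skew-symmetric and
$$\|\log P_1\|_F+\|\Omega\|_F\le\int_0^1\big(2\|A_t^+\|_F+\|A_t^-\|_F\big)dt\le\sqrt{5s}.$$
Apply the stretch $P_1$ and then the rotation $R_1$, at constant Frobenius speed. This uses at most one switch and costs at most $5s$. ∎

**Remark 3 (Mixed attention).** For $0<\alpha<1$, the minimum $J_\alpha^\star$ of (1) satisfies $\alpha J^\star\le J_\alpha^\star\le\alpha K_0$. When $Q=0$, Theorem 3 therefore gives
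$$0\le\sqrt{J_\alpha^\star/\alpha}-|h|\le C\sqrt n\log(2n+|h|),$$
uniformly in $\alpha$ and in the endpoints.

## VI. DEGENERATE NOISE

Noise that enters through only some directions is worse than either of the preceding cases. A constant gain of bounded size forces $\Sigma_1$ to dominate a fixed multiple of $Q$. A brief terminal shear evades this constraint at almost no cost.

**Theorem 4.** *Let $Q$ have rank $d$, with $0<d<n$.*

*(i) For every $s>0$, $\omega_0(s)=\infty$. More precisely, for all small $\tau>0$ there are positive definite endpoints with $K_1\le\tau$ and $K_0\ge c_n\tau^{-2}$, where $c_n>0$ depends only on $n$.*

*(ii) If $(2m+3)d<n$, then $\inf_{s>0}\omega_m(s)>0$.*

*Proof.* We may assume that $Q=\operatorname{diag}(Q_1,0)$, with $Q_1\succ0$ diagonal and $Qe_1=e_1$.

(i) Let $A$ be constant and put $\theta=1/(1+\|A\|)$. By the Cayley–Hamilton theorem, every function $f(t)=v^\top e^{t\theta A}y$ solves a monic linear differential equation of order $n$, with constant coefficients bounded by $2^n$.

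Nonzero solutions have positive $L^2$ norm on $[0,1]$. By compactness of the set of coefficients and of the unit sphere of initial data, $\int_0^1f^2\ge c_n'f(0)^2$ for some $c_n'>0$. Sum over the columns $y$ of $Q^{1/2}$ and use (4). This gives
$$\Sigma_1\succeq\frac{c_n'}{1+\|A\|}\,Q. \tag{14}$$

Now start from $\Sigma_0=\tau^3I$. Apply the gain $0$ until time $1-\tau$, and the gain $e_ne_1^\top$ afterwards. The attention is $\tau$. For $v=e_n-\tau e_1$,
$$\Phi(1,t)^\top v=e_n-\max\{0,t-1+\tau\}\,e_1.$$
Thus $v^\top\Sigma_1v=\frac43\tau^3$, whereas $v^\top Qv=\tau^2$. By (14), every constant gain with these endpoints has $1+\|A\|\ge3c_n'/(4\tau)$.

(ii) Partition matrices according to $\mathbb R^d\oplus\mathbb R^{n-d}$. Start from $\Sigma_0=\epsilon^3I$, and apply the gain whose only nonzero block is
$$A_{21}(t)=\epsilon\,(1,t,\dots,t^{n-d-1})^\top e_1^\top.$$
Its attention is $O(\epsilon^2)$. The lower right block of $\Sigma_1$ is $\epsilon^2G+O(\epsilon^3)$. Here $G\succ0$ is the Gram matrix of the linearly independent functions $t\mapsto\int_t^1u^j\,du$, $0\le j<n-d$.

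Suppose that a gain $H$ with at most $m$ switches reaches this target with $J(H)\le\eta^2$, where $\eta$ is small. Write the last $n-d$ rows of its transition matrix $\Phi(1,t)$ as $(Y_t,Z_t)$. Then $\|Z_t-I\|\le2\eta$, and
$$\dot Y=-YH_{11}-ZH_{21},\qquad\int_0^1Y_tQ_1Y_t^\top dt=\epsilon^2G+O(\epsilon^3). \tag{15}$$

On a piece that starts at $t_0$ and has length $\tau$, put $\hat Y_t=Y_{t_0}-(t-t_0)H_{21}$. Since $\tau\|H\|\le\eta$ on this piece, the differential equation gives
$$\sup\|Y-\hat Y\|_F\le\eta\sup\|Y\|_F+4\eta\sup\|\hat Y\|_F,$$
with suprema taken over the piece. The supremum of the norm of an affine function is at most twice its root mean square. For small $\eta$, summing over the pieces therefore gives $\|Y-\hat Y\|_{L^2}\le C\eta\|Y\|_{L^2}$.

The columns of all the matrices $\hat Y_t$ span a space of dimension at most $2d(m+1)<n-d$. A unit vector $v$ orthogonal to this space satisfies $\|v^\top Y\|_{L^2}\le C\eta\|Y\|_{L^2}$. For small $\epsilon$, (15) then forces $\eta\ge c$, where $c>0$ depends only on $Q$ and $n$. Letting $\epsilon\downarrow0$ proves the claim. ∎

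## VII. EXAMPLE

Take $n=1$, $Q=1$, $\Sigma_0=1+\epsilon$ and $\Sigma_1=\epsilon$, with $\epsilon=10^{-6}$. The time-varying gain $-1/(1+\epsilon-t)$ performs the transfer with attention below $10^6$. A constant gain must be very nearly $-1/(2\epsilon)$, and it costs about $2.5\times10^{11}$.

With one switch, we may let the state diffuse freely and act only during a final interval of length $\frac\epsilon2\log(5/\epsilon)$. As in Step 2 of Theorem 2, some gain in $[-1/\epsilon,0]$ then reaches the target. The attention is at most $\frac1{2\epsilon}\log(5/\epsilon)<7.8\times10^6$.

## VIII. CONCLUDING REMARKS

The value of a clock in covariance steering is governed by the rank of the noise. Without noise, a constant gain loses at most a factor depending on the dimension, and this factor tends to one for very small and very large transfers. With nonsingular noise, a constant gain squares the worst-case attention, and each switch replaces the excess factor by its logarithm. With degenerate noise, transfers of vanishing attention can require arbitrarily large constant gains.

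Two questions remain open. First, we have not determined the best dependence on $n$ and $\kappa$ of the multiplicative constants in Theorems 2 and 3(ii). In particular, we do not know whether $\omega_0(s)\le Cs$ holds without noise for an absolute constant $C$. Second, Theorem 4 does not decide whether $\omega_m$ is finite for degenerate noise when $m\ge1$.
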